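# The Memory Cost of Limited-Capacity Minimax, or: Each Latent Bit Halves the Hidden State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited-capacity minimax theorem of Gidel et al. gives a single pair of networks that is in approximate equilibrium against all smaller networks. Its intended applications include StarCraft II, where an agent carries both a latent variable and a recurrent state. We determine how much of these two resources such a theorem needs. Suppose that the smaller networks have $s$-bit descriptions and $b$ bits of state. For an $\epsilon$-equilibrium, an agent whose latent variable takes $K$ values needs, in the worst case, $B$ bits of state, where
$$B+1=\Theta\Big((b+1)\Big(1+\frac{s}{K\epsilon^2}\Big)\Big).$$
Above this threshold, networks of polynomial size suffice in every game. A constant factor below it, size $2^{\Omega(s)}$ can be necessary, even in a deterministic perfect-information game with three moves. The lower bound is unconditional. It implies that recurrent networks without a latent variable cannot avoid the quadratic overhead of the limited-capacity minimax theorem, and that stateless networks need $\log_2(s/\epsilon^2)\pm O(1)$ latent bits.

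## 1 INTRODUCTION

Agents for long, complex games have two ways of keeping their behavior consistent over time. They can carry a recurrent state from move to move, and they can condition on a latent variable drawn before play begins. AlphaStar does both (Vinyals et al., 2019).

Gidel et al. (2021) proposed a solution concept for such agents: a pair of large networks should have a small duality gap when deviations are restricted to smaller networks. They construct such a pair by sparsifying a mixed equilibrium of the small networks and folding the mixture into one network. Against opponents of size $s$, the mixture has $\tilde O(s/\epsilon^2)$ components and the folded network has size $\tilde O(s^2/\epsilon^2)$. Their formal theorem concerns feedforward networks, and they present latent-conditioned policies as an instance of the same framework.

In a sequential game, the folded network must follow the same component throughout play. It can read the index of that component from its latent variable. It can also run all components side by side and track those that agree with its past moves. Both methods look wasteful, since equilibrium does not require imitating any particular mixture. This paper asks: *can a network with many more weights manage with a smaller latent space and a smaller state?*

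Theorem 1 shows that, beyond constant factors, it cannot. The threshold for the state is
$$B^*(K):=(b+1)\Big(1+\frac{s}{K\epsilon^2}\Big). \tag{1}$$
This has three consequences. First, without a latent variable, the state must be as large as that of the entire ensemble. Second, each latent bit halves this requirement, until the state is comparable to that of one small network. Third, weights cannot replace either resource: crossing the threshold changes the worst-case size from polynomial to exponential.

The main contribution is the lower bound. The matching upper bound combines known techniques. Proofs are given in the appendix.

## 2 RELATED WORK

**Sparse mixtures and pure equilibria.** Althöfer (1994) and Lipton and Young (1994) showed that $O(s/\epsilon^2)$ pure strategies suffice against $2^s$ opposing strategies. Klein and Young (2015) proved a matching bound on the support. Arora et al. (2017) and Gidel et al. (2021) fold sparse mixtures into networks of quadratic size, and the former ask whether this overhead can be reduced. Support bounds do not answer our question, because one stochastic policy already mixes exponentially many pure strategies. In our hard game there is even an optimal strategy of support one.

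**Memory and randomization.** Kuhn (1953) converts mixed strategies into behavioral ones under perfect recall. Main and Randour (2022) study exact conversions for finite automata, including a subset construction of the kind we use for the upper bound. Hansen et al. (2025) study public memory in infinite-horizon stochastic games. Our lower bound covers every approximate equilibrium policy of bounded size, whether or not it simulates a given mixture.

**Bounded rationality.** Equilibria can fail to exist for restricted policy classes (Bowling and Veloso, 2004) and, under a cryptographic assumption, for polynomial-time players (Halpern et al., 2015). In those results the deviating player has at least the resources of the incumbent. Here the incumbent may be exponentially larger, and the policy that exploits it is a constant.

**Communication complexity.** We view the state as a message from an earlier move to a later one, and the latent variable as a public coin. Trade-offs between coins and communication go back to Newman (1991) and Canetti and Goldreich (1993). From the latter we take the idea of sending the messages for all coin values at once. Jayram and Woodruff (2013) proved streaming bounds with a factor $\epsilon^{-2}\log(1/\delta)$ at failure probability $\delta$. Hadar et al. (2019) studied the communication cost of detecting correlation, and Liu et al. (2020) used reverse hypercontractivity in distributed testing. Lemma 2 below follows this line of argument. We add a histogram encoding of stochastic policies, which avoids a loss of $\log(1/\epsilon)$, and an embedding into a game where no information is hidden.

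## 3 MOTIVATION: MIXING POLICIES OVER TIME

The payoff is linear in a mixture of policies. It need not be linear in their action probabilities.

**Example 1.** Player 2 secretly names a bit. Player 1 then plays two bits, observing only the clock, and wins if both differ from the named bit. A fair mixture of "00" and "11" wins with probability $1/2$. Independent moves that equal 1 with probabilities $p_1,p_2$ guarantee only $\min\{p_1p_2,(1-p_1)(1-p_2)\}\le 1/4$.

In this standard example of imperfect recall, one latent bit restores the value $1/2$. So does one state bit that records the first move. Theorem 1 shows that the two resources are in general far from equivalent.

## 4 A MODEL FOR RECURRENT LATENT GAMES

A *game* has $H$ steps and a fixed order of play. At each step, the mover receives an observation $x\in\{0,1\}^d$, which includes the step number, and chooses an action. Each player's actions are binary strings of a fixed length. The law of an observation may depend on the whole past. Player 1 maximizes a payoff in $[0,1]$, and $\varphi(\pi,\sigma)$ denotes its expectation. We say that the game has *perfect information* if each observation determines all earlier observations and actions.

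**Definition 1 ($(K,B)$-policy).** The policy first draws a private latent variable $z$ with at most $K$ possible values. It sets its state $h$, which has at most $B$ bits, to zero. On observing $x$, it samples an action and updates its state by
$$a\sim\alpha(\cdot\mid z,h,x),\qquad h\leftarrow\eta(z,h,x,a).$$

As in a usual recurrent network, the update $\eta$ is deterministic and may use the sampled action.

In a *network policy*, $z$ is uniform, and $\alpha,\eta$ are computed by ReLU networks with integer weights and outputs thresholded at zero. The network for $\alpha$ may also read fresh random bits. The *size* of the policy is the bit length of its description. This consists of a short header and a list of units, each with its bias and its incoming (source, weight) pairs. An integer $m$ is written with $O(\log(|m|+2))$ bits. For an absolute constant $C_0\ge1$:

- there are fewer than $2^{s+1}$ policies of size at most $s$;
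- a policy that always plays a given $n$-bit string has size at most $C_0n$;
- a policy with $B$ state bits has size at least $B$;
- a Boolean circuit with $m$ wires and $d$ available inputs can be implemented in size $O(m\log(m+d))$.

The parameter $s$ plays the role of the logarithm of the covering number in Gidel et al. (2021).

Let $\mathcal P^i_{s,b}$ be the set of network policies of Player $i$ with size at most $s$ and at most $b$ state bits. We call these policies *small*, and only consider games in which both sets are nonempty.

**Definition 2 (limited-capacity equilibrium, after Gidel et al., 2021).** A pair $(\pi,\sigma)$ is an *$\epsilon$-equilibrium* if
$$\operatorname{Gap}(\pi,\sigma):=\max_{\pi'\in\mathcal P^1_{s,b}}\varphi(\pi',\sigma)-\min_{\sigma'\in\mathcal P^2_{s,b}}\varphi(\pi,\sigma')\le\epsilon .$$

## 5 A SHARP MINIMAX THEOREM

**Theorem 1 (informal).** *If $B+1$ exceeds a large multiple of $B^*(K)$, every game has an $\epsilon$-equilibrium of polynomial-size $(K,B)$-policies. If $B+1$ is below a small multiple of $B^*(K)$, exponential size can be necessary.*

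The proof has three steps. In §5.1 we share the cost of a mixture between the latent variable and the state. In §5.2 we show that every policy below the threshold does badly on a small but quantifiable fraction of the instances of a recall task. In §5.3 we let a small opponent select one of those instances.

### 5.1 Folding a Mixture into a Recurrent Network

**Proposition 1.** *Let $0<\epsilon\le1$, $b\le s$, $K\ge1$ and $J_0=\lceil 8(s+1)/\epsilon^2\rceil$. Every game has an $\epsilon$-equilibrium of $(K,B)$-network policies with*
$$B=(b+1)\lceil J_0/K\rceil$$
*and size at most $Hs^2\epsilon^{-2}\operatorname{polylog}(sHd/\epsilon)$. If $K\ge J_0$, then $B=b$ suffices.*

The latent variable selects a group of components. The state holds the memory of each member of the group, together with one bit recording whether that member has agreed with all moves so far.

### 5.2 A Recall Task

Fix an integer $w\ge1$ and reals $0<\epsilon\le1/16$ and $\ell\ge\ln(10/\epsilon)$. Put $N=\lceil\ell/\epsilon^2\rceil$. We identify bits with signs.

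**Definition 3 (recall task).** Draw independently:

- a uniform matrix $U\in\{\pm1\}^{w\times N}$;
- a uniform row index $j\in[w]$ and a uniform sign $y$;
- independent signs $\xi_1,\dots,\xi_N$, each of mean $8\epsilon$.

Set $v_i=yU_{j,i}\xi_i$. The *instance* is $\omega=(U,j,v,y)$. It is *regular* if $\frac1N\sum_i\xi_i\ge6\epsilon$.

The player first observes $U$ and plays one bit $a$. It then observes $(a,j,v)$ and guesses $y$. We write $W_\pi(\omega)$ for the probability that policy $\pi$ guesses correctly on $\omega$.

For $i\in[N]$, the *column policy* $\pi_i$ stores $w-1$ entries of column $i$ in its state and plays the remaining entry as $a$. It then guesses $U_{j,i}v_i$, which is correct exactly when $\xi_i=1$. Hence
$$\frac1N\sum_{i=1}^N W_{\pi_i}(\omega)\ge\frac12+3\epsilon\quad\text{for every regular }\omega. \tag{2}$$

A policy with a larger state can do much better than this on average, for example by taking a majority over many columns. Below the threshold, however, it cannot match (2) on every regular instance.

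**Proposition 2.** *Let $\gamma=10^{-7}$ and suppose that*
$$B+1\le\frac\gamma2\,w\Big(1+\frac{\ell}{K\epsilon^2}\Big). \tag{3}$$
*Then every $(K,B)$-policy $\pi$, of any size, satisfies*
$$\mathbb P\big[\omega\text{ is regular and }W_\pi(\omega)\le\tfrac12+\epsilon\big]\ge e^{-\ell}.$$

### 5.3 From Rare Failures to a Small Opponent

An instance is too long for a small opponent to write down. We therefore let the rules expand a short opening into an instance.

**Definition 4 (recall game).** Given a map $r\mapsto\omega_r=(U_r,j_r,v_r,y_r)$ on $\{0,1\}^n$, play proceeds as follows.

1. Player 2 chooses an opening $r$.
2. Player 1 observes $(r,U_r)$ and plays a bit $a$.
3. Player 1 observes $(r,a,j_r,v_r)$ and guesses $y_r$.

The payoff is 1 if the guess is correct or $\omega_r$ is not regular, and 0 otherwise.

This game is deterministic. It has perfect information, since every move remains on the board. The difficulty for Player 1 is to recompute $U_r$ or $y_r$ from $r$.

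**Proposition 3.** *Let $w$ and $1/\epsilon$ be powers of two, let $\ell=n/4\ge\ln(10/\epsilon)$, and let $S\ge1$ be an integer with $16S+32\le2^{n/2}$. Let $\Pi$ be any family of at most $2^{S+1}$ policies of Player 1, each of which is a $(K,B)$-policy for some pair satisfying (3).*

*Then there is a map $r\mapsto\omega_r$, computed by a circuit of size $S\cdot\operatorname{poly}(n,w,1/\epsilon)$, such that every $\pi\in\Pi$ has payoff at most $\frac12+\epsilon$ against some opening.*

Only the cardinality of $\Pi$ matters here, so the conclusion does not depend on the architecture or the activation function.

### 5.4 The Exact Trade-off

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1/16$, $b\ge0$ and $s\ge C(b+1)\log_2(s/\epsilon)$, and define $B^*(K)$ by (1).*

*(i) If $B+1\ge18B^*(K)$, every game has an $\epsilon$-equilibrium of $(K,B)$-network policies of size at most $Hs^2\epsilon^{-2}\operatorname{polylog}(sHd/\epsilon)$.*

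*(ii) For every integer $1\le S\le2^{cs}$, there is a deterministic perfect-information game with three moves, whose rules are computed by a circuit of size $S\cdot\operatorname{poly}(s/\epsilon)$, in which the following holds. For all $K,B$ with $B+1\le cB^*(K)$, every $(K,B)$-network policy $\pi$ of size at most $S$, and every policy $\sigma$,*
$$\operatorname{Gap}(\pi,\sigma)\ge2\epsilon .$$

One game serves for the whole trade-off curve. The small policies that witness the gap are deterministic and have no latent variable.

The restriction on size in (ii) is needed. In the same game, a stateless network of size $S\cdot\operatorname{poly}(s/\epsilon)$ computes $y_r$ from $r$ and always wins.

## 6 APPLICATION: THE LIMITS OF FOLDING

We now apply Theorem 1 to the two quantitative bounds of Gidel et al. (2021). Throughout this section, $0<\epsilon\le1/16$ and $s\ge C\log_2(s/\epsilon)$.

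Their Theorem 1 protects a network of size $p$ against networks of size about $\epsilon\sqrt p$. For recurrent networks without a latent variable, this rate is optimal up to logarithms.

**Corollary 1.** *There are a value of $b$ and a three-move perfect-information game, with rules of size $\operatorname{poly}(s/\epsilon)$, in which every $\epsilon$-equilibrium of network policies with $K=1$ has size*
$$\Omega\Big(\frac{s^2}{\epsilon^2\log(s/\epsilon)}\Big).$$
*Size $s^2\epsilon^{-2}\operatorname{polylog}(s/\epsilon)$ suffices in this game.*

Their Theorem 2 bounds the number of components in the mixture. This number remains optimal when the components may be stochastic and exponentially large.

**Corollary 2.** *Let $b=B=0$. With $K\ge17s/\epsilon^2$ latent values, every game has an $\epsilon$-equilibrium of polynomial size. In some three-move perfect-information game, $K\le cs/\epsilon^2$ forces size greater than $2^{cs}$.*

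In Theorem 1 the rules are larger than the agent. Under a cryptographic assumption they can be much smaller, provided the opening is hidden.

**Proposition 4.** *Suppose that, for some $\delta>0$, an algorithm stretches an $n$-bit seed to any length $L\le2^{\delta n}$ in time $\operatorname{poly}(n,L)$. Suppose also that, for all large $n$, no circuit of size $2^{\delta n}$ distinguishes its output from uniform with advantage $2^{-\delta n}$.*

*Then the conclusion of Theorem 1(ii) holds, with $S=\lfloor2^{cs}\rfloor$ and gap $3\epsilon/2$, for a deterministic three-move game of imperfect information whose rules run in time $\operatorname{poly}(s/\epsilon)$. The constants $c,C$ depend on the algorithm.*

## 7 DISCUSSION

Running a whole ensemble inside one agent is, in the worst case, an optimal use of state. No distillation into a recurrent network of subexponential size can save more than a constant factor and still guarantee equilibrium. A latent variable with $O(\log(s/\epsilon))$ bits removes the overhead in state entirely.

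These are worst-case results for finite-precision policies. They do not give a lower bound for one-shot feedforward generators. They also depend on the game offering little usable randomness: an agent with many hidden, payoff-irrelevant moves could play them at random and store the outcome as a latent variable. It remains open which natural games are close to the worst case, and what the leading constant in (1) should be.

# Supplementary Materials

## A Proofs of Results from Section 5

### A.1 Proof of Proposition 1

We may assume $K\le J_0$, by leaving latent values unused. Put $g=\lceil J_0/K\rceil$ and $J=Kg$, so that $J_0\le J\le2J_0$.

**Sparsification.** Let $V$ be the value of the finite matrix game on $\mathcal P^1_{s,b}\times\mathcal P^2_{s,b}$. Draw a small policy from an optimal mixture of Player 1. Then draw and fix its latent value and its random bits for all $H$ steps. The result $\hat\pi$ is a deterministic policy with at most $b$ state bits, and $\mathbb E\,\varphi(\hat\pi,\sigma')\ge V$ for every small $\sigma'$.

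Take $J$ independent copies. For a fixed small $\sigma'$, Hoeffding's inequality shows that
$$\frac1J\sum_{k=1}^J\varphi(\hat\pi_k,\sigma')\ge V-\frac\epsilon4 \tag{4}$$
fails with probability at most $e^{-J\epsilon^2/8}\le e^{-(s+1)}$. There are fewer than $2^{s+1}$ small opponents, so some choice of the copies satisfies (4) for all of them.

**Folding.** Split the copies into $K$ groups of $g$, and let $z$ select a group. For each member, the state stores that member's $b$ bits and a flag, initially zero, indicating that it has been eliminated. At each move, the policy:

1. picks a surviving member uniformly and plays its action;
2. eliminates the members that proposed a different action;
3. updates the states of the members.

This uses $g(b+1)$ bits. If $g=1$, the flag is unnecessary.

Fix a group and a sequence of the player's observations and actions. Let $A_t$ be the set of members that would produce the first $t$ of these actions on these observations. The folded policy produces them with probability
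$$\prod_{\tau=1}^t\frac{|A_\tau|}{|A_{\tau-1}|}=\frac{|A_t|}{g},$$
with value zero if $A_t$ is empty. The uniform mixture over the group gives the same probability. The probability of a full transcript is this factor times factors that do not depend on Player 1's policy. Averaging over $z$, the folded policy therefore has the payoff on the left of (4).

**Implementation.** Let $q=\lceil\log_2(4Hg/\epsilon)\rceil$. Number the survivors $A$ from zero, draw a uniform $q$-bit integer $u$, and pick survivor $\lfloor u|A|/2^q\rfloor$. This is within $g2^{-q}\le\epsilon/(4H)$ of uniform in total variation. Over the whole game, the payoff changes by at most $\epsilon/4$.

The network contains $J$ small networks. Their outputs are integers, so they can be thresholded exactly using $\operatorname{ReLU}(u)-\operatorname{ReLU}(u-1)$. Each copy reads at most $s$ random bits per step, and supplying their fixed values from the clock takes $O(Hs)$ wires. Actions have at most $s$ bits. Selecting the group, comparing actions and counting survivors thus take $Js\operatorname{polylog}(JH/\epsilon)$ further wires. This gives the stated size.

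The resulting policy earns at least $V-\epsilon/2$ against every small opponent. The same construction for Player 2 concedes at most $V+\epsilon/2$. ∎

### A.2 Proof of Proposition 2

Write $\rho=8\epsilon\le1/2$ and $\kappa=\rho^2/(1-\rho^2)\le86\epsilon^2$. Let $\nu$ be the uniform law on $\{\pm1\}^N$, and let $\odot$ denote the coordinatewise product. Information is measured in nats.

We use reverse hypercontractivity (Borell, 1982; see also Mossel et al., 2006). Define $T_\rho f(u)=\mathbb E f(u\odot\xi)$, where the $\xi_i$ are independent signs of mean $\rho$. For $f\ge0$ and $0<q<p<1$ with $\rho^2\le(1-p)/(1-q)$,
$$\big(\mathbb E_\nu (T_\rho f)^q\big)^{1/q}\ge\big(\mathbb E_\nu f^p\big)^{1/p}. \tag{5}$$

**Lemma 1.** *Let $u\sim\mu$ be independent of $\xi$, and let $\mu^\pm$ be the law of $\pm u\odot\xi$. Then $\mathrm{KL}(\nu\|\mu^\pm)\le\kappa\,\mathrm{KL}(\mu\|\nu)$.*

*Proof.* Let $f=d\mu/d\nu$. The density of $\mu^+$ is $T_\rho f$, which is strictly positive. Take $p=1-\rho^2(1-q)$ in (5), let $q\downarrow0$, and apply Jensen's inequality:
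$$\mathbb E_\nu\ln T_\rho f\ \ge\ \frac{\ln\mathbb E_\nu f^{1-\rho^2}}{1-\rho^2}\ =\ \frac{\ln\mathbb E_\mu f^{-\rho^2}}{1-\rho^2}\ \ge\ -\kappa\,\mathbb E_\mu\ln f .$$
This is the claim for $\mu^+$. Negation preserves $\nu$, so it also holds for $\mu^-$. ∎

**Lemma 2.** *In the recall task, let $M$ be a random variable with at most $e^m$ values, such that $(U,M)$ is independent of $(j,y,\xi)$. Put $\Delta=\kappa m/w$.*

*(a) Every randomized guess of $y$ from $(M,j,v)$ is correct with probability at most $\frac12+\sqrt{\Delta/2}$.*

*(b) Every deterministic guess of $y$ from $(M,j,v)$ is wrong with probability at least $\frac18e^{-2\Delta}$.*

*Proof.* Let $P_\pm$ be the law of $(M,j,v)$ given $y=\pm1$. Let $Q$ be the law obtained by replacing $v$ with an independent uniform vector. The pair $(M,j)$ has the same law under all three. Apply Lemma 1 to the conditional law of row $U_j$ given $M$, and average:
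$$\mathrm{KL}(Q\|P_\pm)\le\frac\kappa w\sum_{j=1}^wI(U_j;M)\le\frac\kappa w\,I(U;M)\le\Delta .$$
The second inequality uses the independence of the rows.

By Pinsker's inequality and the triangle inequality, $d_{TV}(P_+,P_-)\le2\sqrt{\Delta/2}$. The best success probability is $\frac12+\frac12d_{TV}(P_+,P_-)$, which proves (a).

For (b), one of the two answers has probability $q\ge1/2$ under $Q$. By symmetry, suppose it is $+1$, and let $p$ be its probability under $P_-$. Data processing gives
$$\Delta\ \ge\ q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\ \ge\ \frac12\ln\frac1p-\ln2 .$$
Thus $p\ge e^{-2\Delta}/4$. The error probability is at least $p/2$. ∎

We now prove the proposition. By Hoeffding's inequality,
$$\mathbb P[\omega\text{ is not regular}]\le e^{-2N\epsilon^2}\le e^{-2\ell}. \tag{6}$$
Put $R=w\ell/\epsilon^2$. Condition (3) implies that $K(B+1)\le\gamma R$ or $B+1\le\gamma w$.

**Case 1: $K(B+1)\le\gamma R$.** Let $\theta=(z,a,h)$ be the latent value, action and state after the first move. Its conditional law depends on the instance only through $U$. Let $\psi(\cdot\mid\theta,j,v)$ be the law of the final guess. Then
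$$W_\pi(\omega)=\mathbb E_{\theta\mid U}\,\psi(y\mid\theta,j,v).$$

Given $U$, draw $N$ independent copies $\theta_1,\dots,\theta_N$. Define the message $M$ to consist of:

- the table that gives $h$ for each of the $2K$ pairs $(z,a)$, which is well defined for fixed $U$ because the update is deterministic;
- the number of copies that take each pair $(z,a)$.

The message determines the multiset of copies. It has at most $2^{2KB}\binom{N+2K}{2K}$ possible values.

For $x>0$, the inequality $\binom{N+k}{k}x^k\le(1+x)^{N+k}$ gives $\ln\binom{N+k}k\le k/x+Nx$. Take $x=\sqrt\gamma$ and $k=2K\le2\gamma R$, and note that $N\le2R$. The logarithm of the number of messages is then at most
$$2KB\ln2+4\sqrt\gamma R\le6\sqrt\gamma R .$$
So Lemma 2 applies with $\Delta\le516\sqrt\gamma\,\ell\le\ell/4$.

Consider the rule that answers $+1$ exactly when $\frac1N\sum_t\psi(+1\mid\theta_t,j,v)\ge\frac12$. It is a deterministic function of $(M,j,v)$. If it errs, then $\frac1N\sum_t\psi(y\mid\theta_t,j,v)\le\frac12$. Conditional on any $\omega$ with $W_\pi(\omega)>\frac12+\epsilon$, Hoeffding's inequality bounds the probability of this event by $e^{-2N\epsilon^2}\le e^{-2\ell}$. Lemma 2(b) therefore yields
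$$\tfrac18e^{-\ell/2}\le\mathbb P[W_\pi\le\tfrac12+\epsilon]+e^{-2\ell}.$$
By (6), the probability in the proposition is at least $\frac18e^{-\ell/2}-2e^{-2\ell}$. This is at least $e^{-\ell}$, because $\ell\ge\ln160>5$.

**Case 2: $B+1\le\gamma w$.** Condition on $z$, which is independent of the instance, and take $M=(a,h)$. This message has at most $2^{B+1}$ values, so $\Delta\le86\gamma\epsilon^2$. Applying Lemma 2(a) and averaging over $z$ gives $\mathbb E W_\pi\le\frac12+\frac\epsilon2$. By Markov's inequality,
$$\mathbb P[W_\pi\le\tfrac12+\epsilon]\ge1-\frac{1+\epsilon}{1+2\epsilon}\ge\frac\epsilon2\ge5e^{-\ell}.$$
Subtracting (6) completes the proof. ∎

### A.3 Proof of Proposition 3

We use Lemma 2.3 of Bellare and Rompel (1994). If $k\ge4$ is even, $X$ is a sum of $k$-wise independent $[0,1]$-valued variables, and $\mu=\mathbb EX$, then for all $A>0$,
$$\mathbb P[|X-\mu|\ge A]\le8\Big(\frac{k\mu+k^2}{A^2}\Big)^{k/2}. \tag{7}$$

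Since $w$ and $1/\epsilon$ are powers of two, an instance can be sampled exactly, in time polynomial in $L$, from
$$L=wN+\log_2w+1+N\log_2(1/\epsilon)$$
uniform bits.

Put $k=2S+4$. Choose $L$ independent uniform polynomials of degree less than $k$ over $\mathbb F_{2^n}$. To define $\omega_r$, evaluate them at $r$ and give the first bit of each value to the sampler. The instances $(\omega_r)_r$ are $k$-wise independent, and each has the law of Definition 3. For every choice of the polynomials, Horner's rule computes $r\mapsto\omega_r$ with $S\cdot\operatorname{poly}(n,w,1/\epsilon)$ gates.

Fix $\pi\in\Pi$. For each $r$, fixing the opening in its observations turns $\pi$ into a $(K,B)$-policy $\pi^r$ for the recall task. This policy does not depend on the polynomials. Let $X$ count the openings $r$ for which $\omega_r$ is regular and $W_{\pi^r}(\omega_r)\le\frac12+\epsilon$. Each indicator depends only on $\omega_r$, so the indicators are $k$-wise independent. By Proposition 2,
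$$\mu=\mathbb EX\ge2^ne^{-n/4}\ge2^{n/2}\ge8k .$$
Taking $A=\mu$ in (7) gives
$$\mathbb P[X=0]\le8\big(\tfrac18+\tfrac1{64}\big)^{k/2}\le8\cdot2^{-k}.$$
The probability that $X=0$ for some $\pi\in\Pi$ is thus at most $2^{S+1}\cdot8\cdot2^{-k}=2^{-S}<1$. Some choice of the polynomials therefore works for all of $\Pi$. ∎

### A.4 Proof of Theorem 1

**(i)** Since $J_0\le17s/\epsilon^2$, Proposition 1 uses at most $(b+1)(1+J_0/K)\le17B^*(K)$ state bits. This is at most $B$, because $B^*(K)\ge1$.

**(ii)** Round $\epsilon$ up to a power of two. This keeps $\epsilon\le1/16$, strengthens the conclusion on the gap, and reduces $B^*(K)$ by at most a factor of 4, which we absorb into $c$.

Let $w$ be the largest power of two not exceeding $b+1$. Put $n=\lfloor s/C_0\rfloor$ and $\ell=n/4$. For large $C$ we have $\ell\ge s/(8C_0)$ and $\ell\ge\ln(10/\epsilon)$. Consequently,
$$\frac\gamma2\,w\Big(1+\frac\ell{K\epsilon^2}\Big)\ge\frac{\gamma}{32C_0}B^*(K).$$
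Choose $c\le\gamma/(32C_0)$. Then $B+1\le cB^*(K)$ implies (3). Also $S\le2^{cs}\le2^{n/4}$, so $16S+32\le2^{n/2}$ for large $C$.

Encode $j$ as a one-hot vector, and pad all observations to a common length $d=O(n+wN)=\operatorname{poly}(s/\epsilon)$. Let $\Pi$ consist of the network policies of size at most $S$ that are $(K,B)$-policies for some pair with $B+1\le cB^*(K)$. Take the recall game given by Proposition 3. Regularity can be checked from $\xi_i=yU_{j,i}v_i$, so the rules have the stated circuit size.

Every constant opening is a small policy, since it has no state and size at most $C_0n\le s$. Hence
$$\min_{\sigma'\in\mathcal P^2_{s,b}}\varphi(\pi,\sigma')\le\tfrac12+\epsilon\qquad\text{for all }\pi\in\Pi. \tag{8}$$

Each column policy uses $w-1\le b$ state bits and $O(w)$ wires. Its size is $O(w\log d)$, which is at most $s$ for large $C$, so it is small. By (2) and the rule for irregular instances, the column policies earn on average at least $\frac12+3\epsilon$ against every opening. Any policy $\sigma$ is just a distribution over openings, so
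$$\max_{\pi'\in\mathcal P^1_{s,b}}\varphi(\pi',\sigma)\ge\tfrac12+3\epsilon. \tag{9}$$
Subtracting (8) from (9) proves the theorem. ∎

## B Proofs of Results from Section 6

### B.1 Proofs of Corollaries 1 and 2

Enlarge $C$ so that $C\ge3/c$. For Corollary 1, take
$$b+1=\Big\lfloor\frac{s}{C\log_2(s/\epsilon)}\Big\rfloor,\qquad S=\lceil s^2/\epsilon^2\rceil\le(s/\epsilon)^3\le2^{cs}.$$
Consider an $\epsilon$-equilibrium with $K=1$ in the game of Theorem 1(ii). Player 1's network either has size greater than $S$, or has $B+1>c(b+1)s/\epsilon^2$. Its size is at least $B$, so the lower bound holds in both cases. Proposition 1 with $H=3$ gives the upper bound.

For Corollary 2, the first statement is the case $K\ge J_0$ of Proposition 1. If $K\le cs/\epsilon^2$, then $B+1=1\le cB^*(K)$, and Theorem 1(ii) applies with $S=\lfloor2^{cs}\rfloor$. ∎

### B.2 Proof of Proposition 4

Choose $\epsilon,w,n$ as in §A.4, and put $\ell=\delta n/2$. For suitable $c,C$, we have $\ell\ge\ln(10/\epsilon)$ and $L\le2^{\delta n}$, and $B+1\le cB^*(K)$ implies (3). Define $\omega_r$ by stretching $r$ to $L$ bits and applying the sampler of §A.3. Remove $r$ from Player 1's observations. The rules run in time $\operatorname{poly}(s/\epsilon)$, and (9) still holds.

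Suppose that a $(K,B)$-network policy $\pi$ of size at most $S$ earns more than $\frac12+\frac32\epsilon$ against every opening. Consider the following test on $L$-bit strings. It forms the instance $\omega$ and runs $\pi$ on it $16N$ times independently. It accepts if $\omega$ is regular and the fraction of correct guesses is at most $\frac12+\frac54\epsilon$.

By Hoeffding's inequality, this fraction deviates from $W_\pi(\omega)$ by at least $\epsilon/4$ in a given direction with probability at most $e^{-2\ell}$. The test therefore accepts each stretched seed with probability at most $e^{-2\ell}$. By Proposition 2, it accepts a uniform string with probability at least $e^{-\ell}-e^{-2\ell}$. Its advantage is at least
$$e^{-\ell}-2e^{-2\ell}\ge\tfrac12e^{-\delta n/2}>2^{-\delta n}$$
for large $n$.

Fix the test's random choices so as to preserve this advantage. On binary inputs, all values in a network of size $S$ are integers with $O(S)$ bits. The test is thus a circuit of size $\operatorname{poly}(S,s/\epsilon)$, which is at most $2^{\delta n}$ for small $c$ and large $C$. This contradicts the assumption.

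Some opening therefore holds $\pi$ to at most $\frac12+\frac32\epsilon$. Together with (9), this gives a gap of at least $3\epsilon/2$. ∎
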